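# RANDOM VERSUS DESIGNED THRESHOLDS FOR RECONSTRUCTION OF A FUNCTION IN A CONVEX CLASS FROM SIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a function $f$ is to be recovered from the signs $\operatorname{sgn}(f(t_i)-x_i)$, $1\le i\le n$, where the nodes $t_i$ and thresholds $x_i$ are known and fixed in advance. Karr and Serfling (1981) obtain faster rates with quasi-random thresholds than with random ones. We determine how large the advantage of designed thresholds can be when the estimator and the nodes, repetitions allowed, are chosen freely. Error is measured in the worst case over a convex class of functions which are bounded by 1 and include the constants $\pm1$. If the class is symmetric, then with high probability $O(n\log^2 n)$ independent uniform thresholds match the accuracy of any $n$ designed thresholds, in any seminorm, up to any fixed factor greater than 1. We construct classes, depending on $n$, for which the order $n\log^2 n$ is necessary. Without symmetry, $O(n^2\log n)$ random thresholds suffice, and the exponent 2 cannot be lowered. We also show that the optimal $L^p$ error for functions of bounded variation has order $n^{-1/\max(p,2)}$, $1\le p<\infty$.

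---

**1. Introduction.** Suppose that an unknown function $f$, with $|f|\le1$, can be observed only through comparisons $\operatorname{sgn}(f(t_i)-x_i)$, $1\le i\le n$. The thresholds $x_i$, also called the dither, must vary if $f$ is to be recovered. They may be drawn at random, or they may be designed together with the nodes $t_i$. In this paper we ask how many comparisons can be saved by designing them.

Masry and Cambanis (1981) use independent uniform thresholds. Karr and Serfling (1981) observe that this amounts to Monte Carlo integration, and they substitute thresholds of low discrepancy. For Lipschitz $f$, the uniform error bound for their averaging estimator then falls from $O((\log n/n)^{1/3})$ to $O(n^{-1/2})$. These are upper bounds for one estimator. It remains to compare the information in the two kinds of data, when each is collected at the best nodes and used in the best way.

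It is known that random thresholds perform better when averaging is replaced by estimation consistent with the data. See Rangan and Goyal (2001) for finite-dimensional signals, and Korostelev and Tsybakov (1993) for the closely related estimation of a smooth boundary. Dirksen and Mendelson (2021) and Jung, Maly, Palzer and Stollenwerk (2019) give upper bounds for dithered signs of random linear measurements, and Chen, Mazumdar and Yuan (2026) give lower bounds for approximately sparse signals. Foucart (2017) studies the complexity of integration from binary information. For unquantized data, the comparison of random with optimal information is surveyed by Hinrichs, Krieg, Novak, Prochno and Ullrich (2019) and by Sonnleitner and Ullrich (2023). We adopt the worst-case criterion of these surveys. We know of no earlier comparison of random with optimal thresholds over general classes.

We treat nonadaptive comparisons with known thresholds, and convex classes containing the constants $\pm1$. The answer depends on symmetry.

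For a symmetric class, any design with $n$ comparisons can be replaced by $O(n\log^2n)$ comparisons with independent uniform thresholds, at suitably repeated nodes, with almost no loss of accuracy. Thus designed thresholds cannot improve the polynomial rate of convergence on any such class. Our main construction shows that both logarithms are necessary in general, whatever the common distribution of the random thresholds, and even if the error may grow by a fixed factor.

For classes which are merely convex, the required number of uniform random thresholds can be as large as $n^{2-o(1)}$, and $O(n^2\log n)$ always suffices.

Section 2 formulates the problem, and Section 3 proves the two upper bounds. The lower bounds occupy Sections 4 and 5. Section 6 treats two concrete classes. In particular, for functions of bounded variation it improves the $L^p$ rate $O((\log n)^{1/2}n^{-1/(2p+2)})$ of Karr and Serfling to the optimal order $n^{-1/\max(p,2)}$.

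**2. Formulation of the problem.** Let $F$ be a class of real functions on a set $T$ such that

$$F\text{ is convex},\qquad |f|\le1\ \text{ for } f\in F,\qquad \pm1\in F. \tag{2.1}$$

We call $F$ *symmetric* if $F=-F$. A bound on a Hölder constant, on a derivative or on the variation, together with $|f|\le1$, defines a symmetric class. Let $\|\cdot\|$ be a seminorm on the span of $F$.

A *design* of size $n$ is a list $D=\{(t_i,x_i),\,1\le i\le n\}$ in $T\times\mathbb R$. Nodes may be repeated. The *data* of $f$ are the signs $\operatorname{sgn}(f(t_i)-x_i)$, and the *error* of the design is

$$e(D)=\sup\{\|f-f'\|:\ f,f'\in F\text{ have the same data}\}. \tag{2.2}$$

Any member of $F$ consistent with the data of $f$ lies within $e(D)$ of $f$, while no estimator has worst-case error below $e(D)/2$. We write $e_n$ for the infimum of $e(D)$ over designs of size at most $n$.

A *random design with distribution* $\mu$ has fixed nodes and independent thresholds with common distribution $\mu$. It is *uniform* if $\mu$ is uniform on $[-1,1]$. Its error (2.2) is evaluated after the thresholds are drawn.

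Our examples will be built on a finite set $T_0$ with a distinguished point $o$, and transferred to $[0,1]$ as follows. Identify $o$ with $0$. Identify the other points $v$ with the peaks of tent functions $\varphi_v$ of height 1, having disjoint supports in $(0,1)$. Extend $f$ by

$$f(t)=f(o)+\sum_{v\ne o}(f(v)-f(o))\varphi_v(t). \tag{2.3}$$

This extension is linear and preserves constants and the supremum norm. A node $t$ is *assigned to* $v$ if $\varphi_v(t)>0$.

**3. Replacement of designed thresholds by random ones.** The nodes in the following theorem are those of the given design, with new multiplicities.

THEOREM 3.1. *Assume (2.1). Let $D$ be a design of size $n$, and let $0<\varepsilon,\beta<1$. Put*

$$M=\begin{cases}5\varepsilon^{-1}n(1+\log n)&\text{if $F$ is symmetric},\\ 5\varepsilon^{-1}n^2&\text{otherwise}.\end{cases}$$

*There is a uniform random design $D'$ of size at most $M\lceil\log(M/\beta)\rceil$ such that, on an event of probability at least $1-\beta$,*

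$$e(D')\le e(D)/(1-\varepsilon). \tag{3.1}$$

*Within each of the two cases, the nodes and the event do not depend on $F$ or on the seminorm.*

The proof uses two lemmas. The first is a form of the weak-type inequality for the Hardy–Littlewood maximal function.

LEMMA 3.1. *For every probability measure $\mu$ on $\mathbb R$ and every $\varepsilon>0$, there is $c\in[-\varepsilon,\varepsilon]$ such that $\mu([c-r,c+r])\le2r/\varepsilon$ for all $r\ge0$.*

PROOF. Otherwise $[-\varepsilon,\varepsilon]$ is covered by open intervals $I$ with $\mu(I)>|I|/\varepsilon$. A minimal finite subcover covers no point more than twice. Hence $2\varepsilon\le\sum|I|<\varepsilon\sum\mu(I)\le2\varepsilon$, which is impossible. //

The second lemma shows that approximate function values, with tolerances fixed in advance, are nearly as informative as the signs. Passing to the center of a symmetric class is a standard device in optimal recovery; see Traub, Wasilkowski and Woźniakowski (1988). Here the center is first moved to a level at which the thresholds are sparse.

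LEMMA 3.2. *Assume (2.1) and let $0<\varepsilon<1$. Put $\delta_k=\varepsilon k/n$ if $F$ is symmetric and $\delta_k=\varepsilon/n$ otherwise. The points of $D$ can be numbered, in a manner depending only on $D$ and $\varepsilon$, so that for $f,f'\in F$,*

$$|f(t_k)-f'(t_k)|\le\delta_k\ \ (1\le k\le n)\quad\Longrightarrow\quad\|f-f'\|\le e(D)/(1-\varepsilon). \tag{3.2}$$

PROOF. By (2.1), $c+(1-\varepsilon)g\in F$ whenever $g\in F$ and $|c|\le\varepsilon$.

Let $F$ be symmetric. Obtain $c$ from Lemma 3.1 for the empirical distribution of the thresholds, and number the points so that $|x_k-c|$ is nondecreasing. Then $k/n\le2|x_k-c|/\varepsilon$, that is, $|x_k-c|\ge\delta_k/2$. The function $g=(f-f')/2$ belongs to $F$, and $(1-\varepsilon)|g(t_k)|<\delta_k/2$. Thus $c\pm(1-\varepsilon)g$ have the same data, which gives (3.2).

In the other case, compare $c+(1-\varepsilon)f$ with $c+(1-\varepsilon)f'$. The values of $c$ for which their $k$th signs differ lie in an interval of length at most $\varepsilon/n$. These $n$ intervals do not cover $[-\varepsilon,\varepsilon]$, and (3.2) follows again. //

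PROOF OF THEOREM 3.1. Let $M_k=\lceil4/\delta_k\rceil\le5/\delta_k$, so that $\sum M_k\le M$. Use the node $t_k$ exactly $M_k\lceil\log(M/\beta)\rceil$ times. Divide $[-1,1]$ into $M_k$ equal intervals. The probability that the interior of a given one receives no threshold at $t_k$ is at most $\beta/M$. Hence, with probability at least $1-\beta$, every interior receives a threshold, for every $k$.

The intervals have length at most $\delta_k/2$. On this event, therefore, any two functions in $F$ with the same data satisfy the hypothesis of (3.2). //

Taking $\varepsilon=1/2$, $\beta=N^{-2}$ and $n$ a small multiple of $N/\log^2N$, we obtain the following from the Borel–Cantelli lemma.

COROLLARY 3.1. *Let $F$ be symmetric and satisfy (2.1), and suppose that $e_n=O(n^{-\alpha})$ for some $\alpha>0$. Then there are uniform random designs $D'_N$ of size at most $N$ such that, almost surely,*

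$$e(D'_N)=O\big((\log^2N/N)^{\alpha}\big),\qquad N\to\infty .$$

**4. A lower bound for symmetric classes.** One logarithm in Theorem 3.1 counts the scales of the tolerances $\delta_k$. The other comes from the largest gap among random thresholds. We now show that a single class can force both.

THEOREM 4.1. *For each $\eta>0$ there is $\kappa>0$ such that, for every sufficiently large $n$, some compact symmetric class $F\subset C[0,1]$ satisfying (2.1) has the following properties in the supremum norm.*

(a) *$e_n\le\eta$.*

(b) *Every random design $D'$ of size at most $\kappa n\log^2n$, with any distribution $\mu$, satisfies $e(D')\ge1/2$ with probability at least $1-1/n$.*

Since $\eta$ is arbitrary, the order $n\log^2n$ cannot be reduced even if $1/(1-\varepsilon)$ in (3.1) is replaced by any fixed constant.

The class is generated by functions which write a word many times over, with small amplitude, at one of about $\log n$ scales. One designed set of thresholds reads a copy at every scale. A random design which is too small leaves, at some scale, a small unread portion in the space allotted to each copy. These portions are unrelated from copy to copy, and yet we need one word which fits into all of them.

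The next lemma supplies this freedom. It is a labelled version of the familiar set systems with small intersections; compare Erdős, Frankl and Füredi (1985).

LEMMA 4.1. *Let $k,\ell,Q,R$ be positive integers with $Q\ge2$, $R\ge8$, $\ell/k\le R^{-6Q}$ and $k\le2^\ell$. There is a family of $\ell$-element subsets of $\{1,\dots,k\}$, each carrying one of $2^\ell$ labels, such that*

(i) *distinct members have at most $\ell/Q$ common elements;*

(ii) *every subset of size at least $k/R$ contains a member with each label.*

PROOF. For each label, draw $2k(2R)^\ell$ independent uniform $\ell$-element subsets. A draw lies in a given set of size at least $k/R$ with probability at least $(1/R-\ell/k)^\ell\ge(2R)^{-\ell}$. Thus (ii) fails with probability at most $2^k2^\ell\exp(-2k)<1/2$.

There are at most $2(8R)^\ell$ draws in all. Two draws share at least $a=\lceil\ell/Q\rceil$ elements with probability at most $\binom{\ell}{a}(\ell/k)^a\le2^\ell R^{-6\ell}$. The probability that some pair does so is at most $2(128R^{-4})^\ell<1/2$. Outside these two events the draws are distinct and satisfy (i) and (ii). //

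PROOF OF THEOREM 4.1. Fix a power of two $Q\ge\max(4,16/\eta)$. Put $R=Q^L$ and $\nu=R^{10Q}$, where $L$ is the largest integer for which $(2Q+1)\nu\le n$. Then $\nu$ has order $n$, while $L$ and $\log R$ have order $\log n$, with constants depending on $Q$. For large $n$ we have $R\ge16$ and $\nu\le2^{R/2}$. For $1\le j\le L$ and $1\le u\le Q$, set

$$h_j=\tfrac12Q^{-j},\qquad k_j=\nu Q^{-j-1},\qquad \ell_{ju}=Q^{3j}R^{2u}.$$

*Step 1 (Words).* Since $R^2\le\ell_{ju}\le R^{2Q+3}$ and $R^{10Q-2}\le k_j\le\nu$, Lemma 4.1 provides a labelled family $\mathcal S_{ju}$ of $\ell_{ju}$-element subsets of $\{1,\dots,k_j\}$.

Consider arrays with $Q$ rows and $Q^j$ columns whose entries in row $u$ belong to $\mathcal S_{ju}$. For $u\ge2$, the number of possibilities for the first $u-1$ rows is at most

$$\nu^{R\sum_{v<u}\ell_{jv}}\le\nu^{2\ell_{ju}/R}\le2^{\ell_{ju}}.$$

Fix an injection from these possibilities into the labels of $\mathcal S_{ju}$. A *word of scale* $j$ is an array $\sigma=(S_{uw}(\sigma))$ in which, for each $u\ge2$, every entry of row $u$ carries the label assigned to the preceding rows. The first row is unrestricted.

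For words $\sigma,\tau$ of the same scale, let $K(\sigma,\tau)$ be $1/Q$ times the number of initial rows on which they agree. For words of different scales, put $K(\sigma,\tau)=0$. For words of scale $j$ and a column $w$, put

$$K_w(\sigma,\tau)=\frac1Q\sum_{u=1}^Q\frac{|S_{uw}(\sigma)\cap S_{uw}(\tau)|}{\ell_{ju}}.$$

The first row in which the words differ contributes at most $1/Q$. In every later row their labels differ, so that row contributes at most $1/Q^2$ by (i). Hence, for every column $w$,

$$|K_w(\sigma,\tau)-K(\sigma,\tau)|\le2/Q. \tag{4.1}$$

*Step 2 (The class).* At scale $j$, divide $\{0,\dots,\nu-1\}$ into $Q^j$ *windows* of $Qk_j$ consecutive integers, one for each column. Divide each window into $k_j$ *cells*, numbered $1,\dots,k_j$, according to residue modulo $k_j$. Each cell has $Q$ elements. We regard $S_{uw}(\sigma)$ as a set of cells of window $w$.

Let $T_0$ consist of a point $o$, the pairs $(u,i)$ with $1\le u\le Q$ and $0\le i<\nu$, and all words of all scales. For a word $\sigma$ of scale $j$, define $g_\sigma(o)=0$, $g_\sigma(\tau)=K(\sigma,\tau)$, and

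$$g_\sigma(u,i)=\begin{cases}h_j&\text{if $i$ lies in a cell of $S_{uw}(\sigma)$, where $w$ is the window containing $i$},\\0&\text{otherwise}.\end{cases}$$

Then $0\le g_\sigma\le1$ and $g_\sigma(\sigma)=1$. Let $F$ consist of the extensions (2.3) of the functions

$$f=c+\sum_\sigma\lambda_\sigma g_\sigma,\qquad |c|+\sum_\sigma|\lambda_\sigma|\le1. \tag{4.2}$$

This class is compact and symmetric and satisfies (2.1).

*Step 3 (Proof of (a)).* Let $x_i=-2+4i/\nu$, $0\le i<\nu$. At $o$ use all the thresholds $x_i$. At $(u,i)$ use the two thresholds $x_i$ and $x_i+1/3$. This design has size $(2Q+1)\nu\le n$.

Let $f,f'$ have the same data, with primes marking the quantities belonging to $f'$. The comparisons at $o$ give

$$|c-c'|\le4/\nu\le h_L/Q. \tag{4.3}$$

At the points $(u,i)$ it follows that $|f-f'|\le4/\nu+2h_1\le2/Q$. It remains to consider a word $\tau$. Let $j$ be its scale and write $h=h_j$.

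The thresholds $x_i$ of the successive windows of scale $j$ occupy successive intervals of length $8h$, whose endpoints lie in $-2+8h\mathbb Z$. Since $8h=2^{-a}$ for an integer $a\ge0$, this grid is at distance $8h/3$ from its translate by $1/3$. (This is the familiar one-third shift of dyadic grids.) Thus $c$ is at distance at least $4h/3$ from one of the two grids. For the corresponding system of thresholds, the interval $I$ of some window $w$ contains $(c-4h/3,c+4h/3)$. The thresholds of each cell of $w$ are spaced $8h/Q$ apart throughout $I$.

For a cell $C$ of $w$, let

$$y_{uC}=h\sum_{\sigma\text{ of scale }j}\lambda_\sigma1\{C\in S_{uw}(\sigma)\},\qquad \rho_{uC}=\sum_{\sigma\text{ not of scale }j}|\lambda_\sigma|\max_{i\in C}g_\sigma(u,i).$$

Then $|y_{uC}|\le h$, and $|f(u,i)-c-y_{uC}|\le\rho_{uC}$ for $i\in C$. We claim that

$$|(c+y_{uC})-(c'+y'_{uC})|\le8h/Q+\rho_{uC}+\rho'_{uC}. \tag{4.4}$$

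Indeed, both numbers on the left lie in $I$, by (4.3). Suppose that (4.4) fails, the first number being the smaller, say. The open interval from $c+y_{uC}+\rho_{uC}$ to $c'+y'_{uC}-\rho'_{uC}$ then lies in $I$ and is longer than $8h/Q$. It contains a threshold used at some $(u,i)$ with $i\in C$, and this threshold separates $f$ from $f'$, a contradiction.

Next we bound the interference from other scales. A word of scale $j'>j$ satisfies $g_\sigma(u,i)\le h/Q$. If $\sigma$ has scale $j'<j$, then $w$ lies in a single window of scale $j'$, so

$$\sum_{i\in w}g_\sigma(u,i)\le Q\ell_{j'u}h_{j'}=Q^{1-2(j-j')}\ell_{ju}h\le\ell_{ju}h/Q .$$

Consequently the average of $\rho_{uC}$ over the $\ell_{ju}$ cells of $S_{uw}(\tau)$ is at most $h/Q$. The same holds for $\rho'_{uC}$.

Average (4.4) over these cells and then over $u$. Using (4.3) and dividing by $h$, we obtain

$$\Big|\sum_{\sigma\text{ of scale }j}(\lambda_\sigma-\lambda'_\sigma)K_w(\sigma,\tau)\Big|\le11/Q .$$

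By (4.1) and (4.3), $|f(\tau)-f'(\tau)|\le16/Q\le\eta$. This proves (a).

*Step 4 (Proof of (b)).* It suffices to treat random designs of size

$$N<\frac{\nu L\log R}{16Q^2}, \tag{4.5}$$

since the right-hand side has order $n\log^2n$. Put $a=(\log R)/(4Q)$. Call $(u,i)$ *heavy at scale* $j$ if more than $aQ^j$ nodes are assigned to it, and let $b_j$ be the number of such pairs. Summing a geometric series for each pair gives $\sum_j aQ^jb_j\le2N$. If $b_j\ge k_j/2$ for all $j$, this sum is at least $La\nu/(2Q)$, contrary to (4.5). Fix, therefore, a scale $j$ with $b_j<k_j/2$.

By Lemma 3.1 there is $c\in[-1/2,1/2]$ such that $J=[c,c+h_j/2]$ satisfies $\mu(J)\le Q^{-j}$. For a cell $C$ of scale $j$, call $(u,C)$ *clear* if no node assigned to any $(u,i)$, $i\in C$, has its threshold in $J$. If none of these $Q$ pairs is heavy, then $(u,C)$ is clear with probability at least

$$(1-Q^{-j})^{aQ^{j+1}}\ge\exp(-2aQ)=R^{-1/2}.$$

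For fixed $u$ and $w$, the number of clear cells is thus a sum of independent indicators with mean at least $k_j/(2\sqrt R)\ge2k_j/R$. By Chernoff's inequality, every pair $(u,w)$ has at least $k_j/R$ clear cells, except on an event of probability at most $QR\exp(-k_j/(4R))$. Since $k_j/R\ge\nu^{1/2}$, this is less than $1/n$ for large $n$.

Outside that event we construct a word $\sigma$ of scale $j$ using only clear cells. By (ii), there are at least $2^{\ell_{j1}}>N$ choices for its first row. Choose one which is not the first row of any word of scale $j$ to which a node is assigned. Choose the later rows in succession, using (ii) to find in each window an entry with the required label.

The functions $c$ and $c+g_\sigma/2$ belong to $F$ and are at distance $1/2$. They agree at every node assigned to a word $\tau$, since $K(\sigma,\tau)=0$. At any other node where they differ, both values lie in $J$ and the threshold does not. Thus they have the same data. //

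**5. A lower bound without symmetry.** The symmetric case of Lemma 3.2 rests on the fact that every difference of two members of $F$ can be moved next to a constant. In a general convex class, different perturbations may be available only near different parts of the boundary. This can make random thresholds almost quadratically more costly.

THEOREM 5.1. *Let $0<\eta,\delta<1$. For every sufficiently large $n$, some compact class $F\subset C[0,1]$ satisfying (2.1) has the following properties in the supremum norm.*

(a) *$e_n\le\eta$.*

(b) *Every uniform random design $D'$ of size at most $n^{2-\delta}$ satisfies $e(D')\ge1$ with probability at least $1-1/n$.*

The windows will now move with the function. Fix $0<\alpha<1/4$ and $0<\rho<1$. For a large integer $\nu$, put

$$d=\lceil\log^2\nu\rceil,\qquad h=\nu^{\alpha-1},\qquad r=\lceil\nu^{1-2\alpha}\rceil .$$

Let $B$ be the Euclidean unit ball of $\mathbb R^d$. Let $G$ be the product of an $h$-net of $[-1,1]$ and an $h$-net of $B$, with $|G|\le(3/h)^{d+1}\le\nu^{d+1}$. Call a set of points $(c,\theta)\in G$ *separated* if their $\theta$-components are at mutual distances at least $\rho$.

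LEMMA 5.1. *For large $\nu$ there are $V_p\in B$ and $x_p\in\mathbb R$, $1\le p\le\nu$, such that the windows*

$$W(c,\theta)=\{p:\ |c+\langle\theta,V_p\rangle-x_p|\le h\},\qquad(c,\theta)\in G,$$

*have the following properties.*

(i) *Every window has at least $\nu^\alpha/4$ elements.*

(ii) *If $U\subset\{1,\dots,\nu\}$ and $|U|\le r$, then among the windows of any $r$ separated points, one contains at most $\log^4\nu$ elements of $U$.*

PROOF. Independently, let $dV_p$ be standard normal in $\mathbb R^d$ and $x_p$ uniform on $[-3,3]$. We have $P\{|V_p|>1\}\le2^{d/2}\exp(-d^2/4)$, so all $V_p$ lie in $B$ with probability tending to 1. Given such $V_p$, each window has binomial size with mean $\nu^\alpha/3$. Chernoff's inequality and a union bound give (i) with probability tending to 1.

For (ii), put $k=\lceil3/\alpha\rceil$ and fix an integer $m>(5/\rho)^k$. Among any $m$ vectors of $B$ at mutual distances at least $\rho$, there are $k$, each farther than $\rho/4$ from the span of its predecessors. Otherwise all $m$ would lie within $\rho/4$ of a subspace of dimension less than $k$. Their projections would be $\rho/2$ apart, and comparison of volumes would give $m\le(1+4/\rho)^k$.

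For such a sequence of $k$ vectors, condition on $x_p$ and on the successive inner products with $V_p$. Each new inner product has an independent normal component with standard deviation at least $\rho/(4d)$. Hence $p$ lies in all $k$ corresponding windows with probability at most $(4dh/\rho)^k$.

Given a separated set of $s\le r$ points, call $p$ *popular* if it lies in at least $m$ of their windows. For large $\nu$, this has probability at most $(4rdh/\rho)^k\le\nu^{-2}$, independently for different $p$. The probability of at least $(d+2)s$ popular indices is therefore at most $\nu^{-(d+2)s}$. There are at most $\nu^{(d+1)s}$ sets to consider. So, with probability tending to 1,

$$\text{every separated set of } s\le r\text{ points has at most }(d+2)s\text{ popular indices}. \tag{5.1}$$

Fix a realization with all these properties, and take $r$ separated points. Let $\deg(p)$ be the number of their windows containing $p$. For an integer $\Delta\ge2m$, retain each point independently with probability $2m/\Delta$. By Chebyshev's inequality, an index with $\deg(p)\ge\Delta$ is popular for the retained set with probability at least $1/2$. Taking expectations in (5.1) gives

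$$|\{p:\deg(p)\ge\Delta\}|\le4m(d+2)r/\Delta .$$

Summation over $\Delta$ yields $\sum_{p\in U}\deg(p)\le2m|U|+4m(d+2)r\log\nu$. For large $\nu$ this is at most $r\log^4\nu$, which proves (ii). //

PROOF OF THEOREM 5.1. Apply Lemma 5.1 with $\alpha=\delta/8$, $\nu=\lfloor n/\log^3n\rfloor$ and $\rho=\gamma/2$, where $\gamma=\eta/5$. Throughout, $n$ is large.

*Step 1 (The class).* By Hoeffding's inequality, there are $\xi_a\in\{-1,1\}^d$, $1\le a\le\nu^2$, such that the unit vectors $A_a=\xi_a/\sqrt d$ satisfy

$$|\langle A_a,A_b\rangle|\le\gamma^2/8,\qquad a\ne b. \tag{5.2}$$

Call $W(c,\theta)$ an *$a$-window* if $\langle\theta,A_a\rangle\ge\gamma$. Call $Z\subset\{1,\dots,\nu\}$ *admissible for* $a$ if $|Z\cap W|\le\gamma|W|$ for every $a$-window $W$.

Let $T_0$ consist of points $o,o_1,\dots,o_d$, the pairs $(p,s)$ with $1\le p\le\nu$ and $1\le s\le d$, and points $z_a$, $1\le a\le\nu^2$. Define functions $b_\theta$ and $g_{a,Z}$ by

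$$b_\theta(o_s)=\theta_s,\qquad b_\theta(p,s)=\langle\theta,V_p\rangle,$$

$$g_{a,Z}(z_a)=1,\qquad g_{a,Z}(p,s)=h\xi_a(s)\ \text{ for } p\notin Z,$$

all other values being zero. Let $F$ be the convex hull of the constants $\pm1$ and the functions $(b_{A_a}\pm g_{a,Z})/2$ with $Z$ admissible for $a$, extended by (2.3). This class is compact and satisfies (2.1). Each member has the form

$$f=c+b_\theta+g,\qquad\theta=\sum_a\lambda_aA_a,\qquad g=\sum_{a,Z}\omega_{a,Z}\,g_{a,Z},$$

where $|c|\le1$, $\sum_Z|\omega_{a,Z}|\le\lambda_a$ and $\sum_a\lambda_a\le1/2$.

*Step 2 (Proof of (a)).* At each of $o,o_1,\dots,o_d$, use equally spaced thresholds spanning $[-1,1]$ with mesh at most $\gamma h/d$. At $(p,s)$, use equally spaced thresholds spanning $[x_p-4h,x_p+4h]$ with mesh at most $\gamma h$. This requires $O(d^2/h+\nu d)$ comparisons, which is fewer than $n$.

Let $f,f'$ have the same data. Then $|c-c'|\le\gamma h/d$ and $|\theta-\theta'|\le2\gamma h/\sqrt d$, so

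$$\|(c+b_\theta)-(c'+b_{\theta'})\|_\infty\le\gamma h. \tag{5.3}$$

At points of $T_0$ other than the $z_a$, it follows that $|f-f'|\le\gamma h+h\le\gamma$. Now fix $a$. If $\lambda_a,\lambda'_a\le2\gamma$, then $|g(z_a)-g'(z_a)|\le4\gamma$.

Otherwise suppose that $\lambda_a>2\gamma$. Choose a point of $G$ within $h$ of $(c,\theta)$ in each component. By (5.2), its window $W$ is an $a$-window. For $p\in W$ we have $|f(p,s)-x_p|\le7h/2$ and, by (5.3), $|f'(p,s)-x_p|\le4h$. The comparisons at $(p,s)$ therefore give $|f-f'|\le\gamma h$ there, and hence $|g-g'|\le2\gamma h$.

Let $\Phi(g)$ be the average of $\xi_a(s)g(p,s)/h$ over $p\in W$ and $1\le s\le d$. Then $|\Phi(g)-\Phi(g')|\le2\gamma$, and

$$\Phi(g_{b,Z})=\frac{|W\setminus Z|}{|W|}\langle A_a,A_b\rangle .$$

For $b=a$ this lies in $[1-\gamma,1]$, by admissibility. For $b\ne a$ it has modulus at most $\gamma$. Thus $|\Phi(g)-g(z_a)|\le\gamma/2$, and likewise for $g'$, so that $|g(z_a)-g'(z_a)|\le3\gamma$. Together with (5.3), the two cases give $\|f-f'\|_\infty\le5\gamma=\eta$.

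*Step 3 (Proof of (b)).* Let the random design have size $N\le n^{2-\delta}\le\nu^{2-4\alpha}$. Let $U$ be the set of $p$ for which more than $\gamma/(2h)$ nodes in all are assigned to $(p,1),\dots,(p,d)$. Then $|U|\le2Nh/\gamma\le r$.

Call a point of $G$ *rich* if its window contains more than $\log^4\nu$ elements of $U$. Call $a$ *exposed* if $\langle\theta,A_a\rangle\ge\gamma$ for some rich point $(c,\theta)$. By Lemma 5.1(ii), a maximal separated set of rich points has fewer than $r$ members. For each exposed $a$, one of these members satisfies $\langle\theta,A_a\rangle\ge\gamma/2$. If a single $\theta\in B$ does so for $q$ indices $a$, then summing over them and using (5.2) gives

$$q^2\gamma^2/4\le\Big|\sum A_a\Big|^2\le q+q^2\gamma^2/8,$$

whence $q\le8/\gamma^2$. So at most $8r/\gamma^2$ indices are exposed. Since $N+8r/\gamma^2<\nu^2$, we can fix an unexposed $a$ such that no node is assigned to $z_a$.

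Let $Z$ be the set of $p$ for which some node assigned to a point $(p,s)$ has its threshold in the closed interval between the values there of $(b_{A_a}\pm g_{a,\emptyset})/2$. These intervals have length at most $h$. For $p\notin U$, the events $p\in Z$ are thus independent and have probability at most $\gamma/4$. By Hoeffding's inequality, $|(Z\setminus U)\cap W|\le\gamma|W|/2$ for all windows $W$, except with probability at most

$$\nu^{d+1}\exp(-\gamma^2\nu^\alpha/32)\le1/n .$$

Every $a$-window also satisfies $|U\cap W|\le\log^4\nu\le\gamma|W|/2$. Hence, with probability at least $1-1/n$, the set $Z$ is admissible for $a$. The functions $(b_{A_a}\pm g_{a,Z})/2$ then belong to $F$ and differ by 1 at $z_a$. By the choice of $a$ and $Z$, they have the same data. //

**6. Complements.** We first return to the functions of bounded variation studied by Karr and Serfling. Their bound involves the discrepancy of the design. For a consistent estimator it is enough to control the *dispersion* $A(D)$, the largest area of an open axis-parallel rectangle in $[0,1]\times[-1,1]$ containing no design point.

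PROPOSITION 6.1. *Let $F$ consist of the functions on $[0,1]$ with $|f|\le1$ and variation at most 1. In the $L^p$-norm, $1\le p<\infty$, every design satisfies*

$$e(D)\le8A(D)^{1/\max(p,2)}. \tag{6.1}$$

*Moreover, $e_n$ has exact order $n^{-1/\max(p,2)}$.*

PROOF. Let $f,f'$ have the same data. Write $A=A(D)$, and let $v(I)$ be the sum of their variations on a closed interval $I$. No design point lies strictly between their graphs, so $|f-f'|\le v(I)+A/|I|$ on $I$.

Starting from $[0,1]$, bisect every interval with $v(I)|I|>A$. The process stops, since $v\le2$. On each final interval $|f-f'|\le2A/|I|$, and hence

$$\|f-f'\|_2^2\le4A^2\sum_{I\text{ final}}1/|I| .$$

If there is no bisection, this is at most $8A$, since $A\le2$. Otherwise the sum is at most $4\sum1/|P|$, taken over the bisected intervals $P$. Each such $P$ contains a minimal bisected interval $P_0$. The interval $P_0$ and its ancestors together contribute at most $2/|P_0|\le2v(P_0)/A$ to $\sum 1/|P|$. The minimal intervals do not overlap, so $\sum1/|P|\le4/A$. In either case $\|f-f'\|_2^2\le64A$. Hölder's inequality for $p<2$, and the bound $|f-f'|\le2$ for $p>2$, give (6.1).

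The Hammersley set of $2^m$ points meets every dyadic rectangle of area $2^{-m}$ in the unit square. Every open rectangle contains a dyadic one with at least $1/16$ of its area. After rescaling, this provides designs of size at most $n$ with $A\le64/n$, and hence the upper bound for $e_n$.

Conversely, any $n$ nodes miss an open interval of length $1/(n+1)$. The functions equal to $\pm1/2$ there and zero elsewhere show that $e(D)\ge(n+1)^{-1/p}$. Next, number the nodes as in Lemma 3.2 with $\varepsilon=1/2$, let $q=\lceil\sqrt n\rceil$, and put

$$g(t)=\min\{\operatorname{dist}(t,\{t_1,\dots,t_q\}),\ q/(4n)\}.$$

The pair $\pm g$ belongs to $F$ and satisfies the hypothesis of (3.2). Since $g\ge1/(4q)$ on a set of measure at least $1/2$, we get $e(D)\ge1/(8q)$. //

The freedom to choose the nodes in Theorem 3.1 matters. In two variables, evenly distributed designs can lose a power of $n$ even on a simple symmetric class.

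PROPOSITION 6.2. *Let $F$ consist of the functions $f(y,z)=a(y)+b(z)$ on $[0,1]^2$ with $|f|\le1$ and with $a,b$ Lipschitz of constant 1. In the supremum norm, $e_n=O(n^{-1/2})$. However, let $\Delta$ be a positive integer with $3\Delta^2\le n$, and suppose that no closed axis-parallel box in $[0,1]^2\times[-1,1]$ of volume at most $1/n$ contains more than $\Delta$ points of $D$. Then*

$$e(D)\ge(3\Delta^2)^{-2/3}n^{-1/3}.$$

PROOF. Since $f(y,z)=f(y,0)+f(0,z)-f(0,0)$, the first assertion follows by using square grids of nodes and thresholds along two edges.

For the second, let $h$ be the stated lower bound and put $s=3\Delta^2h$. Then $s\le1$ and $hs^2=1/n$. Order by $z$ the design points with $y\le h$ and threshold in $[0,s]$, and split them into clusters at gaps exceeding $s/\Delta$. Each cluster has at most $\Delta$ points, since $\Delta+1$ consecutive points of a cluster would lie in a box of volume at most $1/n$.

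For each cluster, choose $j\in\{0,\dots,\Delta\}$ such that $[2jh,(2j+1)h]$ contains none of its thresholds, and put $b=2jh$ on its span. Interpolate linearly between clusters and extend by constants; if there are no clusters, take $b=0$. The slopes are at most $2\Delta^2h/s<1$. The functions $b(z)$ and $b(z)+(h-y)_+$ belong to $F$, have the same data, and are at distance $h$. //

For Halton and Hammersley designs in three dimensions, the discrepancy bounds allow $\Delta$ to be a power of $\log n$. On this class, therefore, they are polynomially worse than the random thresholds at suitable nodes provided by Corollary 3.1.

We close with two comments. First, repeated comparisons at one node may be unavailable when data are collected in real time. If $F$ is equicontinuous on $[0,1]$, the copies of $t_k$ in Theorem 3.1 may be replaced by distinct nodes at which every $f\in F$ is within $\delta_k/4$ of $f(t_k)$. The proof then holds with $M_k$ doubled.

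Second, the lower bounds concern accuracy over the whole class for one realization of the thresholds. We have not determined the largest advantage of designed thresholds when the error is instead averaged over the thresholds for each fixed $f$. In the nonsymmetric case, Theorems 3.1 and 5.1 determine the exponent but leave a factor $n^{o(1)}$ open.
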